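# On Lower Bounds for Rank-Dependent Covering Numbers and Generalization Error of Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much rank-dependent bounds for Transformers can gain from a different choice of norms. Truong bounded the metric entropy of $k\times d$ matrices with rank at most $r$ and spectral norm at most one by $r(d+k-r)\log(C/\varepsilon)$. We prove the reverse inequality for every pair of input and output norms and every rank, losing only a factor of order $\log^{3/2}(d+k)$ in $\varepsilon$. We then study a rank-$r$ softmax head whose logits are bounded by $B$ on an arbitrary symmetric convex token set. Up to a logarithmic factor, its worst-case Rademacher complexity on $n\ge rd$ samples is at least
$$n^{-1/2}\max_{j}\sqrt{j\min\{j,r\}}\,\min\{1,B\gamma_j\},$$
where $\gamma_j$ is the largest margin at which $j$ tokens can be linearly shattered. For $B\ge1$, an upper bound matches this expression up to logarithms for every finite vocabulary and every $\ell_p$ ball with $1\le p\le2$.

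## I. Introduction

The query–key matrix of an attention head has low rank by construction. It is therefore natural to ask how many samples this constraint saves, and whether the saving depends on the geometry of the tokens.

Edelman et al. [2] obtained norm-based generalization bounds for Transformers from covers of linear function classes. Trauger and Tewari [3] removed the dependence on sequence length by changing the norms on inputs and weights. Truong [1] introduced rank constraints and proved the entropy bound $r(d+k-r)\log(C/\varepsilon)$ in the spectral norm. Later work gives excess risk bounds [4] and spectrum-adaptive bounds for deep models [5]. These upper bounds leave open whether some other choice of norms does substantially better.

Our contributions are the following.

- We show that no pair of input and output norms improves the entropy bound of [1] by more than $O(\log\log(d+k))$ per parameter (Theorem 1). Matrix norms that are not operator norms can do better, and we identify their least possible exponent (Proposition 5).
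- We prove a generalization lower bound for every token geometry (Theorem 6). It has the form of a parameter count, with a scale-sensitive dimension in place of the ambient dimension.
- We prove an upper bound that matches it up to logarithms and a type-2 constant (Theorem 7). For example, every vocabulary that spans $\mathbb R^d$ has complexity $\sqrt{rd/n}$ up to logarithms, even when all logits lie in $[-1,1]$.

Sharp entropy estimates for low-rank matrices are classical for unitarily invariant norms [8], [9]. Zhang and Kileel [10] give Euclidean upper bounds for general algebraic sets. On the statistical side, Yang, Srebro and Li [6] give tight sample complexity bounds for hard attention. Zucker, Lu and Seroussi [7] study low-rank interactions with bounded logits on a cube. Their lower bounds concern unknown activations and head sparsity, and leave a gap in the dependence on dimension.

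Both of our main lower bounds use a Gaussian matrix whose variances are fitted to two convex bodies. Its norm estimate is a weighted form of Chevet's inequality [11], and its test vectors are selected as in the Dvoretzky–Rogers lemma [13]. Volumes of operator balls between classical spaces were studied by Schütt [12].

## II. Background

Throughout, $c,C>0$ are universal constants whose values may change. The symbol $|\cdot|$ denotes the Euclidean norm, and $g$ has independent standard Gaussian entries.

### A. Matrix norms

A *body* is a compact, convex, origin-symmetric set with nonempty interior. Its polar $K^\circ$ is the unit ball of the norm $\|a\|_{K^\circ}=\max_{x\in K}\langle a,x\rangle$. For bodies $K\subset\mathbb R^k$ and $K'\subset\mathbb R^d$, put
$$\|W\|_{K,K'}=\max_{y\in K,\ x\in K'}y^\top Wx .$$
Every operator norm has this form, with input ball $K'$ and output ball $K^\circ$.

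The Gaussian width of a compact set $A$ is $w(A)=\mathbb E\max_{x\in A}\langle g,x\rangle$. It does not increase under orthogonal projection. We use three classical facts, all found in [13].

- **(F1)** (Lewis, Figiel–Tomczak-Jaegermann, Pisier.) Every body in $\mathbb R^k$ has an invertible linear image $K$ with $w(K)=1$ and $w(K^\circ)\le Ck\log(ek)$.
- **(F2)** (Pisier.) For any norm on $\mathbb R^d$ and any measurable $F:\mathbb R^j\to\mathbb R^d$ with $\|F\|\le1$, the vectors $u_i=\mathbb E[g_iF(g)]$ satisfy $\mathbb E\|\sum_i g_iu_i\|\le C\log(ed)$.
- **(F3)** (Urysohn.) A compact convex $A\subset\mathbb R^t$ has volume at most $(Cw(A)/t)^t$.

### B. Generalization and Rademacher Complexity

For a sample $Z_1,\dots,Z_n$ and independent uniform signs $\sigma_i$, let
$$\mathcal R_n(\mathcal F)=\frac1n\,\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_if(Z_i).$$
Suppose $|f|\le1$, the labels are independent uniform signs, and the loss is $|y-f|=1-yf$. Then $\mathbb E\mathcal R_n(\mathcal F)$ equals the expected supremum of population risk minus empirical risk. Lower bounds on it therefore limit all uniform generalization bounds.

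### C. Covering Numbers and Margins

Let $\mathcal N(\mathcal W,\varepsilon,\|\cdot\|)$ be the least number of balls of radius $\varepsilon$, with arbitrary centers, that cover $\mathcal W$. A $\frac12$-net of $K'$ has at most $5^d$ points and determines every operator norm within a factor of two. On such a sample, the empirical $\ell_\infty$ covering number of $\{x\mapsto Wx:W\in\mathcal W\}$ at scale $\varepsilon$ is at least $\mathcal N(\mathcal W,4\varepsilon,\|\cdot\|_{K,K'})$. Lower bounds on $\mathcal N$ thus constrain every covering bound that is independent of the sample size, as those of [1] are.

A class *$\varepsilon$-shatters* $z_1,\dots,z_j$ if there are thresholds $t_i$ such that, for each sign vector $\sigma$, some member $f$ satisfies $\sigma_i(f(z_i)-t_i)\ge\varepsilon$ for all $i$. The largest such $j$ is denoted $\mathrm{fat}_\varepsilon$.

For a body $K\subset\mathbb R^d$ and $j\le d$, let $\gamma_j$ be the largest $\gamma$ at which the functionals in $K^\circ$ shatter some $x_1,\dots,x_j\in K$ (cf. [19]). By symmetry and convexity, we may then choose $a_\sigma\in K^\circ$ with $\langle a_\sigma,x_i\rangle=\gamma_j\sigma_i$ for all $i$. We have $1=\gamma_1\ge\dots\ge\gamma_d\ge1/d$, where the last inequality comes from an Auerbach basis.

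### D. Self-Attention and Transformers

An input consists of $X\in\mathbb R^{T\times d}$ with rows in $K$, together with a query $q\in K$. The class $\mathcal F$ consists of the heads
$$f_{v,W}(X,q)=v^\top X^\top\mathrm{softmax}(XWq),\qquad v\in K^\circ,\quad \|W\|_{K,K}\le B,\quad \operatorname{rank}W\le r .$$
This is the scalar head of [1], [3] with identity activation, with the value and output weights merged into $v$. The norm constraint says exactly that all logits lie in $[-B,B]$.

The query may vary between samples. This is necessary for rank to matter: for one fixed query, a rank-one matrix of no larger norm reproduces $Wq$.

## III. Rank-Dependent Covering Number Lower Bounds for Linear Function Classes

### A. Covering Numbers under Arbitrary Operator Norms

**Theorem 1.** *Let $\|\cdot\|$ be any operator norm on $\mathbb R^{k\times d}$, let $1\le r\le\min\{d,k\}$, and put $L=\log(e\max\{d,k\})$. Let $\mathcal W=\{W:\|W\|\le B,\ \operatorname{rank}W\le r\}$. Then, for every $\varepsilon>0$,*
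$$\log\mathcal N(\mathcal W,\varepsilon,\|\cdot\|)\ \ge\ r(d+k-r)\log\frac{cB}{L^{3/2}\,\varepsilon}.$$

**Remark 2.** Fixing a row space or a column space gives only the coefficient $r\max\{d,k\}$. For the full coefficient, both spaces must vary without their changes cancelling. This is easy if the input space has a rank-$r$ projection of small norm, as $\ell_p$ does. In general, however, all such projections can have norm of order $\sqrt r$ [14]. Our proof avoids this polynomial loss.

We first establish two lemmas. Given a compact symmetric set $A$ in a Euclidean space, choose $y^1,y^2,\ldots\in A$ successively, each as far as possible from the span of its predecessors. We call these distances $h_1\ge h_2\ge\cdots$ the *heights* of $A$. In the coordinates obtained from $y^1,y^2,\dots$ by Gram–Schmidt orthogonalization,
$$y^i_i=h_i,\qquad y^i_l=0\ \ (l>i),\qquad \sum_{l\ge i}y_l^2\le h_i^2\ \ (y\in A). \tag{1}$$

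**Lemma 3.** *If $h_t>0$, then $\sum_{i\le t}y_i^2/h_i^2\le1+2\log(h_1/h_t)$ for every $y\in A$.*

*Proof.* Put $R_i=\sum_{l=i}^ty_l^2\le h_i^2$. Summation by parts gives
$$\sum_{i\le t}\frac{y_i^2}{h_i^2}=\frac{R_1}{h_1^2}+\sum_{i=2}^tR_i\Big(\frac1{h_i^2}-\frac1{h_{i-1}^2}\Big)\le1+\sum_{i=2}^t\Big(1-\frac{h_i^2}{h_{i-1}^2}\Big).$$
Now apply $1-u\le-\log u$. ∎

**Lemma 4.** *Let $A,A'$ be compact sets and let $h_i,h'_j>0$. Suppose $\sum_iy_i^2/h_i^2\le\kappa^2$ on $A$ and $\sum_jx_j^2/(h'_j)^2\le\kappa^2$ on $A'$. If $0\le b_{ij}\le1/\max\{h_i,h'_j\}$, then*
$$\mathbb E\max_{y\in A,\,x\in A'}\sum_{i,j}b_{ij}g_{ij}y_ix_j\le\sqrt2\,\kappa\,\big(w(A)+w(A')\big).$$

*Proof.* Write $y_ix_j-\bar y_i\bar x_j=(y_i-\bar y_i)x_j+\bar y_i(x_j-\bar x_j)$. Use $b_{ij}\le1/h'_j$ on the first term and $b_{ij}\le1/h_i$ on the second. This gives
$$\sum_{i,j}b_{ij}^2(y_ix_j-\bar y_i\bar x_j)^2\le2\kappa^2\big(|y-\bar y|^2+|x-\bar x|^2\big).$$
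The claim follows from the Sudakov–Fernique comparison with the process $\sqrt2\kappa(\langle g,y\rangle+\langle g',x\rangle)$, where $g$ and $g'$ are independent. ∎

*Proof of Theorem 1.* By scaling, take $B=1$. Write $\|\cdot\|=\|\cdot\|_{K,K'}$ and let $\mathcal B$ be its unit ball. Put $m=r(d+k-r)$ and $D=\max\{d,k\}$, so that $rD\le m$. We construct a random matrix that lies in $\mathcal W$ with probability at least $\frac12$, but is unlikely to lie in any given small ball.

*Step 1: coordinates.* Invertible changes of coordinates on either side preserve rank. By (F1), we may assume
$$w(K)=w(K')=1,\qquad w(K^\circ),\ w(K'^\circ)\le CDL .$$
After rotations, (1) holds for $K$ with points $y^i$ and heights $h_i$, and for $K'$ with points $x^j$ and heights $h'_j$.

The radius of a symmetric set is at most twice its width. Applying this to the bodies and their polars shows that all heights lie between $c/(DL)$ and $2$. By Lemma 3, the hypothesis of Lemma 4 holds with $1\le\kappa\le C\sqrt L$.

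The theorem is invariant under transposition, so we may also assume
$$h'_r\ge h_r. \tag{2}$$

*Step 2: the first $r$ columns.* Let $G_{ij}=g_{ij}/\max\{h_i,h'_j\}$ for $j\le r$, and $G_{ij}=0$ for $j>r$. Lemma 4 gives $\mathbb E\|G\|\le3\kappa$. Hence $W_1=G/(12\kappa)$ has norm at most $\frac12$ with probability at least $\frac12$. Almost surely, its rank is $r$.

*Step 3: a small-ball estimate.* Define a linear map $\Theta:\mathbb R^{k\times d}\to\mathbb R^{k\times r}$ by
$$\Theta(W)_{ij}=\begin{cases}(Wx^j)_i,&h'_j\ge h_i,\\ (W^\top y^i)_j,&h'_j<h_i.\end{cases}$$
By (1), $\Theta(W)$ depends only on the first $r$ columns of $W$. Also by (1), $\Theta(G)_{ij}$ equals $g_{ij}$ plus a linear combination of lexicographically earlier entries of $g$. The map $g\mapsto\Theta(G)$ therefore has determinant one, so $\Theta(G)$ has density at most one.

We next bound the volume of $\Theta(\mathcal B)$. Group the positions of the first kind by column and those of the second kind by row. A position of the second kind has $h_i>h'_j\ge h'_r\ge h_r$ by (2), which forces $i<r$. Thus there are at most $2r$ groups, and their sizes add up to $rk$.

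If $W\in\mathcal B$, then $Wx^j\in K^\circ$ and $W^\top y^i\in K'^\circ$. The entries in a group of size $t$ therefore lie in a fixed coordinate projection of one of these two bodies. By (F3), that projection has volume at most $(CDL/t)^t\le(CL)^te^D$. Multiplying over the groups gives $\operatorname{vol}\Theta(\mathcal B)\le(CL)^{rk}e^{2m}$. Consequently, for every matrix $Z$,
$$\mathbb P\big(\Theta(W_1-Z)\in\varepsilon\,\Theta(\mathcal B)\big)\le(CL^{3/2}\varepsilon)^{rk}e^{2m}. \tag{3}$$

*Step 4: the remaining columns.* Given $W_1$, let $\mathcal V$ be the space of matrices whose first $r$ columns vanish and whose other columns lie in the column space of $W_1$. Its dimension is $r(d-r)$. Draw $W_2$ uniformly from $\frac12\mathcal B\cap\mathcal V$, and set $W=W_1+W_2$. Then $\mathbb P(W\in\mathcal W)\ge\frac12$.

A ball of radius $\varepsilon$ meets $\mathcal V$ inside a translate of $2\varepsilon\mathcal B\cap\mathcal V$. Hence
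$$\mathbb P\big(\|W-Z\|\le\varepsilon\mid W_1\big)\le(4\varepsilon)^{r(d-r)}.$$
Since $\Theta(W_2)=0$, this conditional probability vanishes outside the event in (3). It follows that $\mathbb P(\|W-Z\|\le\varepsilon)\le(CL^{3/2}\varepsilon)^m$. Any cover of $\mathcal W$ therefore has at least $\frac12(CL^{3/2}\varepsilon)^{-m}$ elements. ∎

### B. Covering Numbers under General Matrix Norms

Theorem 1 does not extend to all matrix norms. Let $m_*$ be the least $t$ for which some linear map $\mathbb R^{k\times d}\to\mathbb R^t$ annihilates no nonzero matrix of rank at most $r$.

**Proposition 5.** *There are $c_1,C_1>0$, depending only on $d$ and $k$, such that for $0<\varepsilon\le1$,*
$$c_1\varepsilon^{-m_*}\le\min_{\|\cdot\|}\ \mathcal N\big(\{W:\|W\|\le1,\ \operatorname{rank}W\le r\},\varepsilon,\|\cdot\|\big)\le C_1\varepsilon^{-m_*},$$
*where the minimum ranges over all norms on $\mathbb R^{k\times d}$.*

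For example, octonion multiplication defines a linear map $\mathbb R^{8\times8}\to\mathbb R^8$ that annihilates no rank-one matrix. For $d=k=8$ and $r=1$, the exponent thus falls from $15$ to $8$.

*Proof.* Let the map $M$ attain $m_*$. By compactness, there is $R$ such that $\|W\|_F\le R|M(W)|$ whenever $\operatorname{rank}W\le r$. Use the norm $|M(W)|+\frac{\varepsilon}{4R}\|W\|_F$. Choose a maximal $\varepsilon/2$-separated subset of the image of the class under $M$, and one preimage in the class for each of its points. These preimages form an $\varepsilon$-cover of size at most $(5/\varepsilon)^{m_*}$.

For the lower bound, fix a norm and a cover of size $\mathcal N$. John's theorem gives an inner-product norm with $\|\cdot\|\le|\cdot|\le\sqrt{dk}\,\|\cdot\|$. We may assume $\eta=\sqrt{dk}\,\varepsilon\le\frac14$.

Let $G$ be a standard Gaussian map from this inner-product space to $\mathbb R^{m_*-1}$. With probability at least $\frac34$, its Euclidean operator norm is at most $2dk$. Its kernel always contains some $W$ of rank at most $r$ with $|W|=1$. Covering the segment $[\frac12,1]W$ requires at least $1/(4\eta)$ centers $Z$. On the above event, each of them satisfies $|Z|\ge\frac14$ and $|GZ|\le2dk\eta$.

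A fixed center has these two properties with probability at most $(8dk\eta)^{m_*-1}$. Taking expectations gives $\mathcal N(8dk\eta)^{m_*-1}\ge3/(16\eta)$. ∎

## IV. Rank-Dependent Generalization Error Lower Bounds for a Single Layer Transformer

For a body $K\subset\mathbb R^d$ and $1\le r\le d$, put $L=\log(ed)$ and
$$\Gamma=\max_{1\le j\le d}\sqrt{j\min\{j,r\}}\;\min\{1,B\gamma_j\}.$$
Within a factor of two, $j\min\{j,r\}$ is the number of parameters of a $j\times j$ matrix of rank at most $r$.

### A. A Lower Bound for Every Token Set

**Theorem 6.** *For every body $K$, every $T\ge2$ and every $B>0$, there is an input distribution such that, for all $n\ge rd$,*
$$\mathbb E\,\mathcal R_n(\mathcal F)\ge\frac{c\,\Gamma}{L^{3/2}\sqrt n}.$$

Multiplying a key classifier by a query classifier, each of margin $\gamma$, gives logits of size only $\gamma^2$. Lemma 4 lets us keep size $\gamma$, up to logarithms, while using a constant fraction of the $j\min\{j,r\}$ parameters.

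*Proof.* Let $j$ attain the maximum in $\Gamma$, and write $\gamma=\gamma_j$. Put $t=\lceil j/2\rceil$, $s=\min\{r,t\}$ and $p=ts$. Then $j\min\{j,r\}/4\le p\le n$.

*Step 1: linear features.* Take $x_1,\dots,x_j$ and $a_\sigma$ as in Section II-C. Apply (F2) to $F(g)=a_{\operatorname{sgn}g}$, and let $U\in\mathbb R^{d\times j}$ have columns $u_i$. The set $A=U^\top K$ satisfies $w(A)\le CL$. It contains the points $U^\top x_l=\sqrt{2/\pi}\,\gamma e_l$.

The mean squared distance of $e_1,\dots,e_j$ from any $(t-1)$-dimensional subspace is at least $\frac12$. The heights of $A$ therefore satisfy
$$\gamma/2\le h_t\le h_1\le CL .$$
Rotate $\mathbb R^j$ so that (1) holds, and write $y^i=U^\top z^i$ with $z^i\in K$. By symmetry, we may choose these points with $y^i_1\ge0$.

Define $\phi_i(x)=(U^\top x)_i/h_i$ for $i\le t$. By (1), Lemma 3 and $\gamma\ge1/d$, there is $\kappa$ with $1\le\kappa^2\le CL$ such that, for $x\in K$,
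$$|\phi_i(x)|\le1,\qquad\sum_{i\le t}\phi_i(x)^2\le\kappa^2,\qquad\phi_i(z^i)=1,\qquad\phi_l(z^i)=0\ \ (l>i). \tag{4}$$

*Step 2: the distribution.* Let $v\in K^\circ$ represent $\phi_1$, and put $\hat z^i=(z^1+z^i)/2$. Both $\alpha_i=\phi_1(\hat z^i)$ and $\rho_i=\phi_i(\hat z^i)$ lie in $[\frac12,1]$.

Let $X^i$ have $\lfloor T/2\rfloor$ rows equal to $\hat z^i$, the same number equal to $-\hat z^i$, and one zero row if $T$ is odd. We draw inputs uniformly from the $p$ pairs $(X^i,z^l)$ with $i\le t$ and $l\le s$. On these inputs,
$$f_{v,W}(X^i,z^l)=\alpha_i\,\psi\big((\hat z^i)^\top Wz^l\big),\qquad\psi(u)=\frac{\sinh u}{\cosh u+\nu},$$
where $\nu=0$ for even $T$ and $\nu=1/(T-1)$ for odd $T$. Uniformly in $T$, we have $\psi(0)=0$, $0<\psi'\le1$, and $\psi'\ge c$ on $[-4,4]$.

Let $\eta_{il}$ be the sum of the Rademacher signs attached to the input $(X^i,z^l)$. Then $\mathbb E\eta_{il}^2=n/p$ and $\mathbb E\eta_{il}^4\le4(n/p)^2$. Hölder's inequality gives $\mathbb E|\eta_{il}|\ge\frac12\sqrt{n/p}$.

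Given the inputs, the $\eta_{il}$ are independent and symmetric. Using extra randomness, we can therefore write $\eta_{il}=|\eta_{il}|\operatorname{sgn}g_{il}$, where $g$ is a standard Gaussian array independent of the array $(|\eta_{il}|)$.

*Step 3: the weights.* Set $\theta=c_0L^{-3/2}\min\{1,B\gamma\}$, and define $W$ by
$$x^\top Wq=\theta\sum_{i\le t,\ l\le s}g_{il}\,\phi_i(x)\phi_l(q).$$
Its rank is at most $s\le r$. Since $1/(h_ih_l)\le(2/\gamma)/\max\{h_i,h_l\}$, Lemma 4 applied to the first $t$ coordinates of $A$ gives
$$\mathbb E\|W\|_{K,K}\le C\theta L^{3/2}/\gamma\le Cc_0B. \tag{5}$$
We take the universal constant $c_0$ small enough that $\theta\kappa^2\le1$.

*Step 4: correlation with the signs.* By (4),
$$(\hat z^i)^\top Wz^l=\theta(\rho_ig_{il}+\zeta_{il}),$$
where $\zeta_{il}$ is a linear combination of lexicographically earlier entries of $g$. Its variance is at most $\min\{p,\kappa^4\}$. Split $S=\sum_{i,l}\eta_{il}f_{v,W}(X^i,z^l)$ into
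$$S_1=\sum_{i,l}\eta_{il}\alpha_i\psi(\theta\zeta_{il}),\qquad S_2=\sum_{i,l}\eta_{il}\alpha_i\big[\psi(\theta\zeta_{il}+\theta\rho_ig_{il})-\psi(\theta\zeta_{il})\big].$$
Conditionally on $(|\eta_{il}|)$, the terms of $S_1$ are martingale differences. Hence $\mathbb ES_1=0$ and $\mathbb ES_1^2\le\theta^2np$.

Each term of $S_2$ lies between $0$ and $\theta|\eta_{il}||g_{il}|$, so $\mathbb ES_2^2\le\theta^2np$. The term is at least $c\theta|\eta_{il}|$ when $|\theta\zeta_{il}|\le2$ and $1\le|g_{il}|\le2$. This event has probability at least $c$ and is independent of $|\eta_{il}|$. Thus $\mathbb ES\ge c_2\theta\sqrt{np}$, where $c_2>0$ does not depend on $c_0$.

When $\|W\|_{K,K}>B$, use the zero matrix instead, which outputs zero on these inputs. By (5), Markov's inequality and Cauchy–Schwarz,
$$n\,\mathbb E\mathcal R_n(\mathcal F)\ge\mathbb ES-\sqrt{\mathbb ES^2}\sqrt{Cc_0}\ge\big(c_2-2\sqrt{Cc_0}\big)\,\theta\sqrt{np}.$$
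Choosing $c_0$ small enough proves the theorem. ∎

### B. A Matching Upper Bound

Let $\tau$ be the least constant such that
$$\mathbb E\Big\|\sum_{i\le j}g_ia_i\Big\|_{K^\circ}\le\tau\sqrt j\qquad\text{for all }j\le d\text{ and }a_1,\dots,a_j\in K^\circ.$$
It is at most the Gaussian type-2 constant of the dual norm, and $\frac12\le\tau\le\sqrt d$.

**Theorem 7.** *For every body $K$, every $B\ge1$ and every sample,*
$$\mathcal R_n(\mathcal F)\le C\tau\log^5(3dnTB)\,\frac{\Gamma}{\sqrt n}.$$

The proof is in the Appendix.

**Corollary 8.**

1. *Every body satisfies $\Gamma\ge c\sqrt r\min\{B,\sqrt d\}$.*
2. *If $K$ is the symmetric convex hull of $N$ tokens spanning $\mathbb R^d$, then $\tau\le\sqrt{2\log(2N)}$ and*
$$c\sqrt{rd}\,\min\big\{1,B/\sqrt{\log(2N)}\big\}\le\Gamma\le\sqrt{rd}.$$
3. *If $K$ is the $\ell_p$ ball with $1\le p\le2$, then $\tau\le C\sqrt L$ and $\Gamma=\sqrt{rd}\,\min\{1,Bd^{1/p-1}\}$.*

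*In the last two cases, Theorems 6 and 7 agree up to logarithmic factors.*

*Proof.* Bourgain and Szarek [15] show that every $d$-dimensional normed space contains vectors $a_1,\dots,a_t$, with $t\ge d/2$, such that
$$\max_i|b_i|\le\Big\|\sum_ib_ia_i\Big\|\le C|b|\qquad(b\in\mathbb R^t).$$
Apply this to $\|\cdot\|_{K^\circ}$. The Hahn–Banach theorem gives $x_i\in K$ with $\langle a_l,x_i\rangle=\delta_{il}$. The signed sums of the $a_i$ show that $\gamma_t\ge c/\sqrt t$, which proves part 1.

For part 2, the bound on $\tau$ is the Gaussian maximal inequality. Each token $x$ satisfies $\sum_i\langle a_i,x\rangle^2\le C$. By Hoeffding's inequality, at least half of all sign vectors then satisfy $\|\sum_i\sigma_ia_i\|_{K^\circ}\le C\sqrt{\log(2N)}$. By the Sauer–Shelah lemma, these sign vectors shatter $\lfloor t/2\rfloor$ coordinates. Hence $\gamma_j\ge c/\sqrt{\log(2N)}$ for $j=\max\{1,\lfloor d/4\rfloor\}$.

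For part 3, coordinate vectors give $\gamma_j\ge j^{1/p-1}$. Conversely, shattered points satisfy $j\gamma_j\le\mathbb E\|\sum_i\sigma_ix_i\|_p\le j^{1/p}$. The maximum defining $\Gamma$ is thus attained at $j=d$. The bound on $\tau$ is the standard type-2 estimate for $\ell_q^d$ with $q\ge2$. ∎

## V. Comparison with existing research results

For the spectral norm, Theorem 8 of [1] gives $r(d+k-r)\log(CB/\varepsilon)$. Theorem 1 shows that every other operator norm requires at least this much, apart from constants and the factor $L^{3/2}$ inside the logarithm.

Parameter counts of this kind give generalization bounds of order $\sqrt{rd/n}$ up to logarithms, as in [5]. The table shows when that order can be improved. It assumes $B\ge1$, $T\ge2$ and $n\ge rd$, and omits logarithmic factors.

| Token set | Constraint on $W$ | Worst-case complexity | Can $\sqrt{rd/n}$ be improved? |
|---|---|---|---|
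| Euclidean ball | Spectral norm | $\min\{B,\sqrt d\}\sqrt{r/n}$ | Only if $B\ll\sqrt d$ |
| $\ell_p$ ball, $1<p<2$ | Bounded logits | $\min\{Bd^{1/p-1/2},\sqrt d\}\sqrt{r/n}$ | Only if $B\ll d^{1-1/p}$ |
| $\ell_1$ ball | Bounded entries | $\sqrt{rd/n}$ | No |
| Symmetric hull of any spanning vocabulary | Bounded logits | $\sqrt{rd/n}$ | No |
| Any body | Bounded logits | At least $\Gamma/\sqrt n$ | At best to the Euclidean rate |

Theorem 4 of [1] also states an entropy bound of order $\varepsilon^{-2}\log(r_wd)$ for the unit $(2,1)$-ball with columns in a fixed $r_w$-dimensional subspace. We do not compare against it, because it fails when the $(2,1)$-norm is the sum of column norms, as it is in the proof given there. The matrices $ae_1^\top$ alone have entropy at least $r_w\log(1/\varepsilon)$ on the input $e_1$.

## VI. Conclusion

We showed that the count $r(d+k-r)$ is unavoidable in covering bounds under any input and output norms. For an attention head, the token geometry can reduce this count only as far as its linear margins allow. That limit is attained, up to logarithms, for finite vocabularies and for $\ell_p$ balls with $p\le2$. We have not determined whether the factor $L^{3/2}$ in Theorem 1 or the factor $\tau$ in Theorem 7 can be removed.

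## Appendix: Proof of Theorem 7

We use three published estimates.

- **(F4)** [16] A class bounded by one has $L_2(\mu)$ entropy at most $C\,\mathrm{fat}_{cu}\log(2/u)$ at scale $0<u<1$, for every probability measure $\mu$.
- **(F5)** [17] On $M$ points, such a class has $\ell_\infty$ entropy at most $C(1+\mathrm{fat}_{cu})\log^2(2M/u)$.
- **(F6)** [18] For fixed $j\times j$ matrices $Z_i$, we have $\mathbb E\|\sum_i\sigma_iZ_i\|_{2\to2}\le\sqrt{2\lambda\log(2j)}$. Here $\lambda$ is the larger of the spectral norms of $\sum_iZ_iZ_i^\top$ and $\sum_iZ_i^\top Z_i$.

Write $\omega(j)=\sqrt{j\min\{j,r\}}$. Note that $\Gamma\ge1$, since $B\ge1$.

*Step 1: margins control heights.* Fix a finitely supported probability measure $\mu$ on $K$. Regard $K^\circ$ as a subset of $L_2(\mu)$, with span of dimension $J\le d$. Let $\beta_1\ge\dots\ge\beta_J$ be its heights, attained at $a^1,\dots,a^J$. We claim that
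$$\omega(j)\min\{1,B\beta_j\}\le\Gamma':=CL\tau\Gamma\qquad(j\le J). \tag{6}$$

If $\beta_j\le1/d$, this follows from $\gamma_j\ge1/d$. Otherwise, consider $(2\tau\sqrt j)^{-1}\sum_{i\le j}g_ia^i$. It lies in $K^\circ$ with probability at least $\frac12$, and its density in orthonormal coordinates is at most $(2\tau\sqrt j/\beta_j)^j$. Every ball of radius $u=c\beta_j/\tau$ therefore has probability at most $4^{-j}$. Thus $K^\circ$ has entropy at least $j\log2$ at scale $u$.

Since $u\ge cd^{-3/2}$, (F4) gives an integer $j'$ with $cj/L\le j'\le j$ and $\gamma_{j'}\ge c\beta_j/\tau$. Now (6) follows from $\omega(j)\le(j/j')\,\omega(j')$.

*Step 2: decomposing the logits.* Suppose the logit class $\{(x,q)\mapsto x^\top Wq\}$ shatters $(x_i,q_i)_{i\le M}$ at scale $\varepsilon\le1$, with thresholds $t_i$. Let $\mu$ be uniform on these $2M$ tokens, counted with multiplicity. Let $\Phi_j$ be the vector of the first $j$ Gram–Schmidt basis functions from Step 1.

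On the support of $\mu$, we can write $x^\top Wq=\Phi_J(x)^\top\bar W\Phi_J(q)$, where $\operatorname{rank}\bar W\le r$ and $\|\bar W\|_F\le B$. Let $\bar W_j$ be the leading $j\times j$ block, padded with zeros as needed. Since $Wq$ and $W^\top x$ lie in $BK^\circ$, averaging (1) over $q$ and over $x$ gives
$$\|\bar W-\bar W_j\|_F\le2B\beta_{j+1}\qquad(0\le j<J).$$

Let $j_0$ be the number of indices with $B\beta_j\ge1$, and set $j_{k+1}=\min\{2j_k+1,J\}$ until $J$ is reached. This produces $\ell\le CL$ levels. The increment $D_k=\bar W_{j_{k+1}}-\bar W_{j_k}$ has rank at most $\min\{2r,j_{k+1}\}$. By (6), its nuclear norm satisfies
$$\sqrt{j_{k+1}}\,\|D_k\|_*\le C\,\omega(j_k+1)\,B\beta_{j_k+1}\le C\Gamma'. \tag{7}$$

Since $\int|\Phi_j|^2d\mu=j$, at most $M/2$ tokens violate $|\Phi_{j_k}|^2\le4\ell j_k$ at some level. Let $I$ index the pairs containing no such token, so that $|I|\ge M/2$. Orthonormality and (F6) give, for each nonzero level $j$,
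$$\mathbb E\Big\|\sum_{i\in I}\sigma_i\Phi_j(x_i)\Phi_j(q_i)^\top\Big\|_{2\to2}\le CL\sqrt{jM}.$$
Let $R_W(i)$ be the part of the $i$th logit contributed by $\bar W-\bar W_{j_0}$. Trace duality and (7) yield
$$\mathbb E\sup_W\sum_{i\in I}\sigma_iR_W(i)\le CL^2\Gamma'\sqrt M. \tag{8}$$

*Step 3: the shattering dimension.* If $j_0\ge1$, cover the blocks $\bar W_{j_0}$ in spectral norm at radius $\varepsilon/(8\ell j_0)$. If $j_0=0$, use the single zero block. By [1, Theorem 8] and (6), the logarithm of the size of this cover is at most
$$H=C\Gamma'^2\log(3dB/\varepsilon).$$
Replacing a block by a nearest cover element $V$ changes each logit in $I$ by at most $\varepsilon/2$. Write $V(i)$ for the contribution of $V$ to the $i$th logit, and let $\chi$ denote clipping to $[-\varepsilon/2,\varepsilon/2]$. Shattering implies
$$\frac{\varepsilon|I|}2\le\mathbb E\max_V\sup_W\sum_{i\in I}\sigma_i\,\chi\big(V(i)+R_W(i)-t_i\big)\le CL^2\Gamma'\sqrt M+C\varepsilon\sqrt{MH}.$$
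The second inequality uses the contraction principle and (8) for each fixed $V$, followed by bounded differences for the maximum over $V$. We conclude that the logit class satisfies
$$\varepsilon\sqrt{\mathrm{fat}_\varepsilon}\le C\Gamma'\log^2(3dB/\varepsilon). \tag{9}$$

*Step 4: the attention head.* Since $B\ge1$, the value class $K^\circ$ satisfies $\varepsilon\sqrt{\mathrm{fat}_\varepsilon}\le\Gamma$. The softmax obeys [2]
$$\|\mathrm{softmax}(u)-\mathrm{softmax}(u')\|_1\le2\|u-u'\|_\infty .$$
Approximating all $nT$ logits and all $nT$ values within $\varepsilon$ therefore approximates every output within $3\varepsilon$.

Put $\Lambda=\log(3dnTB)$. By (9) and (F5), the square root of the empirical $\ell_\infty$ entropy of $\mathcal F$ is at most $C\Gamma'\Lambda^3/\varepsilon$ for $1/n\le\varepsilon\le1$. Dudley's integral, truncated at $1/n$, gives
$$\mathcal R_n(\mathcal F)\le\frac{C\Gamma'\Lambda^4}{\sqrt n}\le\frac{C\tau\Lambda^5\,\Gamma}{\sqrt n}.\qquad∎$$
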